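# Sharp Bounds on the Time for a Dubins Vehicle with a Long-Range Laser to Capture Many Static Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dubins-Laser system is a unit-speed vehicle with turning radius $\rho$ that carries a laser with slew rate at most $\omega_M$. Bajaj et al. gave 16 candidate trajectories for capturing one static target and left several targets open. We study the worst case over all finite target sets when the range is unlimited, capture is instantaneous, and the order is free. Time $5\pi\rho/2$ always suffices, and this constant is best possible. We find all initial states from which one revolution of the beam at top speed suffices. For a laser initially aligned with the heading, this happens exactly when $\rho\omega_M\ge 1/2$. For every slew rate, we determine the worst-case time exactly when the initial angle between laser and heading is at most an explicit threshold, which is at least $\pi/4$. For a fixed laser, we determine it at every angle. Finally, we prove that for some finite target sets none of the 16 candidates is optimal.

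## I. Introduction

Unmanned aerial vehicles used for inspection, surveillance and defense often carry a payload that must be pointed, such as a camera or a laser. The payload turns with the airframe, which couples the flight path to the pointing schedule. Bajaj et al. [1] isolated this coupling in the *Dubins-Laser* (Dub-L) system, a Dubins vehicle with a rate-limited laser. For one static target, they state that the optimal path is of type $CSC$ or $CC$ or a subsegment of these, where $C$ is a circular arc and $S$ is a line segment. This gives 16 candidates. The first open direction they list is that of several static targets.

In this work, we ask how fast any planner can be for that problem when the laser has long range. A stationary turret needs at most one revolution, however many targets there are. The fastest revolution of the Dub-L beam takes time $T_0=2\pi/(\omega_M+1/\rho)$. However, the source of the beam moves, so a revolution can leave a hole. For instance, a laser fixed along the heading never points into the circle on which the vehicle is turning. We determine when such holes are unavoidable and, when the laser starts close to the heading, exactly how much time they cost.

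Dubins [2] proved that a shortest path of curvature at most $1/\rho$ between two poses is of type $CSC$, or of type $CCC$ with a middle arc longer than $\pi\rho$, where pieces may be absent. Tours of a Dubins vehicle through many points [3] or visibility regions [4] have been studied, as has guidance of a vehicle and turret against one target [5]. In [3], the worst-case time grows without bound with the number of targets. Rotating beams at fixed sites appear in searchlight scheduling [6] and scan covers [7], and [7] includes a one-revolution bound. Our problem is also a relative of Bellman's problem of a shortest curve that succeeds for every placement of a hidden object [8].

The closest work is [1]. We use its model but none of its theorems, and we know of no earlier exact worst-case result for many targets in this model. Our tools from convexity (separation, Carathéodory's theorem, and comparison with sinusoids as for support functions) are classical [9]. For unlimited range, our contributions are:

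1. **Threshold for one revolution:** We characterize the slew rates and initial angles for which the worst-case time equals $T_0$ (Theorem 1).
2. **Matching lower and upper bounds:** When the laser starts too close to the heading for one revolution to suffice, we prove a lower bound over all measurable controls and attain it with one of two explicit trajectories (Theorems 2 and 3). This yields the sharp universal bound $5\pi\rho/2$ (Corollary 1).
3. **Limit of the candidate list:** For some finite target sets, no optimal path is one of the candidates of [1], or even a shortest Dubins path between its end poses (Theorem 4).

Section II poses the problem and Section III derives necessary conditions. Section IV gives the threshold and the lower bound, and Section V constructs the optimal trajectories. Section VI lists numerical values, and Section VII states what remains open. The longer proofs are in the Appendix.

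## II. Problem Description

We scale length and time so that $\rho=1$, and write $w=\rho\omega_M\ge0$. With position $z\in\mathbb C$, heading $\theta$ and laser direction $\psi$, the model of [1] is

$$\dot z=e^{i\theta},\qquad \dot\theta=u,\qquad \dot\psi=u+\omega,\qquad |u|\le1,\quad |\omega|\le w. \tag{1}$$

Controls are measurable, and angles are continuous real-valued functions. We call $(z,\theta)$ the *pose trajectory* and $\phi=\psi-\theta$ the *offset*. Left ($u=1$) and right ($u=-1$) arcs are denoted by $L$ and $R$. By reflection, we may take the initial offset $\phi_0$ in $[0,\pi]$.

The *beam* is the closed ray $z+[0,\infty)e^{i\psi}$. A target is *captured* if it lies on the beam at some time. For a finite set $\mathcal P$ of targets, known in advance, let $T(\mathcal P)$ be the least time needed to capture all of them in any order.

**Problem Statement:** Given $w$ and $\phi_0$, determine $T^*=\sup_{\mathcal P}T(\mathcal P)$.

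Throughout, we use

$$\Omega=1+w,\qquad k=\frac w\Omega,\qquad T_0=\frac{2\pi}\Omega,\qquad \phi_-=(1-3k)\frac\pi2,\qquad \phi_+=\max\{1-k,\,3k-1\}\frac\pi2 .$$

Note that $\phi_+\ge\pi/4$, and that $\phi_->0$ exactly when $w<1/2$.

*Remark 1 (finite range).* We will show that $T^*\le5\pi/2$. Hence a laser of range $r$ gives the same $T(\mathcal P)$ whenever $\mathcal P$ lies within distance $r-5\pi/2$ of the initial position. The worst case over such sets tends to $T^*$ as $r\to\infty$. Unlike [1], we allow targets to start within range.

## III. Necessary Conditions

In this section, we reduce the problem to one of covering the plane. A *sweep* is a trajectory that captures every point of the plane.

**Lemma 1.** *Let $\mathcal F$ be a set of trajectories on $[0,T]$ from the initial state, closed under uniform convergence. If every finite target set is captured by some member of $\mathcal F$, then $\mathcal F$ contains a sweep. In particular, $T^*$ is the least duration of a sweep.*

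*Proof.* By the Arzelà–Ascoli theorem, $\mathcal F$ is compact. The members that capture a given point form a closed subset, and these subsets have the finite intersection property. For the last claim, note that a sweep captures every target set, and apply the first claim to all trajectories on $[0,T^*]$. ∎

If $\max\psi-\min\psi<2\pi$, then distant points in an omitted direction are missed. So in every sweep $\psi$ changes by $2\pi$ or $-2\pi$ over some interval. Since $|\dot\psi|\le\Omega$, we obtain $T^*\ge T_0$.

For a point $X$, write $g+if=(X-z)e^{-i\psi}$. Then $X$ is on the beam when $f=0$ and $g\ge0$, and on the *backward ray* when $f=0$ and $g<0$. Let $c=z+ie^{i\theta}$ be the center of the left turning circle. From (1),

$$f=\operatorname{Im}\big((X-c)e^{-i\psi}\big)+\cos\phi,\qquad \dot c=(1-u)e^{i\theta},\qquad \dot f=\sin\phi-\dot\psi\,g. \tag{2}$$

A *full-rate left arc* has $u=1$ and $\omega=w$. We parametrize it by the angle $s$ through which the beam has turned. On such an arc, $c$ is constant and $\phi(s)=\phi(0)+ks$. Define

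$$B(\phi)=\cos\phi+\cos(\phi+k\pi)=2\cos\tfrac{k\pi}2\,\cos\big(\phi+\tfrac{k\pi}2\big).$$

Then (2) gives

$$f(s)+f(s+\pi)=B(\phi(s)), \tag{3}$$

$$f(2\pi)-f(0)=-2\sin k\pi\,\sin\phi(\pi). \tag{4}$$

**Lemma 2.** *Suppose that $X$ is not captured on a full-rate left arc with $\phi\in[0,\pi]$. If $f\ge0$ at some time on the arc, then $f>0$ at all later times on it.*

*Proof.* At a zero of $f$ we have $g<0$, so $\dot f>0$ by (2). ∎

The next result locates the hole left by one revolution.

**Lemma 3.** *Let $h(s)=\cos(\xi+ks)$, where $\xi+k\pi\ge0$ and $\xi+2k\pi\le\pi$. There is a sinusoid $p(s)=p_1\cos s+p_2\sin s$ such that*

$$e(s):=h(s)-p(s)-\tfrac12\big(h(\pi)+h(2\pi)\big)$$

*is nonnegative on $[0,2\pi]$ and satisfies $e(0)=h(0)-h(2\pi)$.*

*Proof.* See Appendix A. ∎

Suppose that $s_j\in[0,2\pi]$ and $\mu_j>0$ satisfy $\sum\mu_j=2$ and $\sum\mu_je^{is_j}=0$. Then $\sum\mu_jp(s_j)=0$, so

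$$\sum\mu_jh(s_j)\ \ge\ h(\pi)+h(2\pi)+\mu_1e(s_1)\ \ge\ h(\pi)+h(2\pi). \tag{5}$$

## IV. Characterization of Optimal Trajectory

We first decide when the bound $T^*\ge T_0$ is tight, and then strengthen it.

### A. When one revolution suffices

**Theorem 1.** *For all $w\ge0$ and $\phi_0\in[0,\pi]$, $T^*=T_0$ if and only if $\phi_-\le\phi_0\le\phi_+$.*

*Proof.* Up to reflection, a sweep of duration $T_0$ is a full-rate left arc with $s\in[0,2\pi]$ and initial offset $\xi=\pm\phi_0$. Changing $\xi$ by a multiple of $2\pi$ if necessary, assume that $\eta:=\xi+k\pi-\pi/2$ lies in $(-\pi,\pi]$. We show that the arc is a sweep if and only if $|\eta|\le k\pi/2$. This condition reads $(1-3k)\pi/2\le\xi\le(1-k)\pi/2$, which gives the theorem.

*Sufficiency.* Let $|\eta|\le k\pi/2$ and suppose that $X$ is missed. Choose $s_1\in[0,\pi]$ with $\phi(s_1)=(1-k)\pi/2$. By (3), the beams at $s_1$ and $s_1+\pi$ lie on one line $\ell$, which we orient along the first of them. Also $f(s_1+\pi)=-f(s_1)$. Lemma 2 on $[s_1,s_1+\pi]$ gives $f(s_1)<0<f(s_1+\pi)$, so $X$ is strictly to the right of $\ell$.

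The vehicle crosses to the right of $\ell$ at $s_1$ and crosses back at $s_1+\pi$. It goes around its circle at most once. Hence, for $s\in[0,s_1]\cup[s_1+\pi,2\pi]$, it lies in the closed left half-plane of $\ell$. For these $s$, the beam points to the right of $\ell$ or parallel to it, so the backward ray stays in that half-plane and misses $X$. Thus $f$ has no zero on either interval, and $f(0)<0<f(2\pi)$. This contradicts (4), because $\sin\phi(\pi)=\cos\eta\ge0$.

*Necessity.* If $k=0$, the point $c$ is captured only when $\eta=0$. Now let $k>0$.

Suppose that $|\eta|>\pi/2$. By (4), there is a strip of points with $f(0)<0<f(2\pi)$. Take $X$ in this strip, far ahead along the initial beam. Then $\arg(X-z)-\psi$ decreases strictly from just below $0$ to just above $-2\pi$, so $X$ is missed.

Suppose that $k\pi/2<|\eta|\le\pi/2$. Reversing time and reflecting replaces $\eta$ by $-\eta$, so we may assume that $0\le\phi(\pi)<(1-k)\pi/2$. Apply Lemma 3, and choose $X$ so that the first term of $f$ in (2) equals $-p(s)$. Then $f\ge\frac12B(\phi(\pi))>0$ on the whole arc, and $X$ is missed. ∎

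### B. Lower bound when $\phi_0<\phi_-$

In this subsection $\phi_0<\phi_-$, so $w<1/2$ and $k<1/3$. On the triangle $\Delta=\{(\phi,v):\phi,v\ge0,\ \phi+v\le\pi/2\}$, define

$$Q(\phi,v)=\int_0^v2\big[\sin(\phi+x)-k\sin(\phi+2kx)\big]dx=\cos\phi-2\cos(\phi+v)+\cos(\phi+2kv), \tag{6}$$

$$G(\phi,v)=B(\phi+2kv)-Q(\phi,v)=2\cos(\phi+v)-\cos\phi+\cos(\phi+k\pi+2kv). \tag{7}$$

Lemma 5 below interprets $G$ as the gap between two opposite beams when the vehicle turns right for time $v$ between them.

**Lemma 4.** *The following hold on $\Delta$.*

*(a) For $v>0$, $Q$ is positive and strictly increasing in $\phi$, and $G$ is strictly decreasing in $\phi$. Moreover, $G$ is strictly decreasing in $v$.*

*(b) For $x,v\ge0$ with $(\phi,x+v)\in\Delta$, we have $Q(\phi,x)+Q(\phi+2kx,v)\le Q(\phi,x+v)$, strictly if $xv>0$. Hence $G(\phi+2kx,v)\ge G(\phi,x+v)+Q(\phi,x)$.*

*(c) For $0\le\phi<(1-k)\pi/2$, the equation $G(\phi,v)=0$ has a unique root $v=A(\phi)$ in $(0,\pi/2-\phi]$.*

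*Proof.* Put $\phi_e=\phi+k\pi+2kv$, which lies in $[\phi,\pi)$. Part (a) follows from (6) and the partial derivatives

$$Q_\phi=2\sin(\phi+v)-\sin\phi-\sin(\phi+2kv),$$

$$G_\phi=-2\sin(\phi+v)+\sin\phi-\sin\phi_e,\qquad G_v=-2\sin(\phi+v)-2k\sin\phi_e .$$

In (b), the two sides of the first inequality differ by $\int_0^v2[\sin(\phi+x+t)-\sin(\phi+2kx+t)]\,dt$. For (c), note that $G(\phi,0)=B(\phi)>0$ and $G(\phi,\pi/2-\phi)=\cos\phi_e-\cos\phi\le0$. ∎

Let $\alpha=\phi_0+k\pi$. Then $\alpha<(1-k)\pi/2$, so we can define

$$E_1=A(\phi_0),\qquad E_2=\frac2\Omega A(\alpha). \tag{8}$$

The main lower bound of this work is the following.

**Theorem 2.** *If $\phi_0<\phi_-$, then every sweep has duration at least $T_0+\min\{E_1,E_2\}$.*

*Proof.* See Appendix B. ∎

## V. Solution for Optimal Trajectory

We now attain the bound of Theorem 2. In both constructions, $\omega\equiv w$.

### A. Solution when $\phi_0<\phi_-$

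**Lemma 5.** *Let $(\phi,v)\in\Delta$ and $\omega\equiv w<1/2$. Starting with offset $\phi$, turn right for time $v$, and then left until $\psi$ exceeds its starting value by $\pi$. For every $X$, the values of $f$ at the start and at the end sum to $G(\phi,v)$.*

*Proof.* The duration $t$ satisfies $\Omega t-2v=\pi$, so the final offset is $\phi+k\pi+2kv$. The center $c$ moves only on the right arc. By (2), the sum is $\cos\phi+\cos(\phi+k\pi+2kv)-\int_0^v2\sin(\phi+x)\,dx=G(\phi,v)$. ∎

**Theorem 3.** *If $\phi_0<\phi_-$, then $T^*=T_0+\min\{E_1,E_2\}$. More precisely, both of the following are sweeps.*

- *$RL$: turn right for time $E_1$, then left for time $T_0$.*
- *$LRL$: turn left for time $T_0/2$, right for time $A(\alpha)$, then left until $\psi=\psi(0)+2\pi$. The total duration is $T_0+E_2$.*

*Proof.* By Lemma 1 and Theorem 2, it is enough to check that these are sweeps. Suppose that $X$ is missed.

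**Case 1 ($RL$).** The left arc starts with offset

$$\xi=\phi_0+wE_1\le\pi/4+\phi_0/2<\pi/2-3k\pi/4 .$$

Hence $B(\xi)>0$, and the offset stays in $[0,\pi]$. On this arc, (3) and (4) give $f(0)+f(\pi)>0$ and $f(2\pi)\le f(0)$. If $f(0)\le0$, then $f(\pi)>0\ge f(2\pi)$, contrary to Lemma 2. So $f>0$ on the whole left arc. The beam takes every direction there, so (2) gives $|X-c|<1$, where $c$ now denotes the center of this arc.

By Lemma 5 and $G(\phi_0,E_1)=0$, we have $f<0$ at the initial time. Hence $X$ lies on the backward ray at some time on the right arc. At time $x$ before the end of that arc, $(c-z)e^{-i\theta}=2ie^{-ix}-i$ and $x+\phi\le\phi_0+E_1\le\pi/2$. Therefore

$$|c-z|\ge1,\qquad \operatorname{Re}\big((c-z)e^{-i\psi}\big)=2\sin(x+\phi)-\sin\phi\ge0 .$$

So the backward ray stays at distance at least $1$ from $c$, a contradiction.

**Case 2 ($LRL$).** Let $y=A(\alpha)$. The duration $T$ satisfies $\Omega T-2y=2\pi$, so $T=T_0+E_2$. The offset stays in $[0,\pi]$. In this case we regard $f$ as a function of time.

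By (3), $f(0)+f(T_0/2)=B(\phi_0)>0$, so $f(T_0/2)>0$ by Lemma 2. The offset at time $T_0/2$ is $\alpha$, so Lemma 5 gives $f(T)<0$. By Lemma 2, $f<0$ on the whole last arc.

That arc contains a time $t$ with $\psi(t)=\psi(0)+\pi$, and the offset there is $\alpha+2ky$. By (3) and (7),

$$f(t)+f(T)=B(\alpha+2ky)=Q(\alpha,y)>0,$$

a contradiction. ∎

### B. Fixed laser and the universal bound

**Corollary 1.** *For all $w\ge0$ and $\phi_0\in[0,\pi]$,*

$$T^*\le2\pi+|\pi/2-\phi_0|\le5\pi/2 .$$

*The first inequality is an equality when $w=0$. In particular, a shortest plane curve of curvature at most $1$ whose forward tangent rays cover the plane has length $5\pi/2$.*

*Proof.* Let $w=0$. Then $G(\phi,v)=2\cos(\phi+v)$. For $\phi_0<\pi/2$, this gives $E_1=\pi/2-\phi_0$ and $E_2=2E_1$, and Theorem 3 applies. Theorem 1 covers $\phi_0=\pi/2$. Reversing time and reflecting maps sweeps with offset $\phi_0$ to sweeps with offset $\pi-\phi_0$, which covers $\phi_0>\pi/2$. Finally, a laser with $w>0$ can be held fixed. ∎

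Table I collects these results. The second upper bound in its last row comes from first slewing the laser to offset $\phi_+$.

**Table I.** Worst-case capture time for unlimited range, with $\rho=1$.

| Condition | $T^*$ | A fastest sweep |
|---|---|---|
| $\phi_0<\phi_-$, $E_1\le E_2$ | $T_0+E_1$ | $RL$ |
| $\phi_0<\phi_-$, $E_2\le E_1$ | $T_0+E_2$ | $LRL$ |
| $\phi_-\le\phi_0\le\phi_+$ | $T_0$ | one arc |
| $\phi_0>\phi_+$, $w=0$ | $3\pi/2+\phi_0$ | two arcs |
| $\phi_0>\phi_+$, $w>0$ | $T_0<T^*\le\min\{2\pi+\lvert\pi/2-\phi_0\rvert,\ T_0+(\phi_0-\phi_+)/w\}$ | not determined |

### C. Three arcs are necessary

**Theorem 4.** *Suppose that $\phi_0<\phi_-$ and $E_2<E_1$, as happens for $\phi_0=0$ and $w=1/3$. Up to reflection, every fastest sweep has the $LRL$ pose trajectory of Theorem 3. Moreover, there is a finite target set for which no optimal pose trajectory is of type $CSC$, $CC$ or a subsegment of these, and none is a shortest Dubins path between its end poses.*

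*Proof.* For $\phi_0=0$ and $w=1/3$, we have $k=1/4$ and $\alpha=\pi/4$. Direct evaluation gives $G(\pi/4,1/2)<0<G(0,1)$, so $E_2<3/4<1<E_1$. Uniqueness is proved in Appendix C.

Let $\mathcal F$ consist of the trajectories on $[0,T^*]$ whose pose trajectory is $CSC$, or $CCC$ with a middle arc of length at least $\pi$. We allow pieces of length zero and any laser control. This family is closed. The middle arc of our $LRL$ path has length $A(\alpha)<\pi/2$, so by uniqueness $\mathcal F$ contains no sweep. By Lemma 1, some finite set $\mathcal P$ is captured by no member of $\mathcal F$.

On the other hand, $T(\mathcal P)\le T^*$. An optimal trajectory of one of the listed kinds could be prolonged along its last piece to a member of $\mathcal F$, which is impossible. ∎

By Remark 1, the same target set works for every sufficiently large finite range.

## VI. Numerical Illustrations

Table II evaluates the formulas for a laser initially aligned with the heading. The values are rounded, and no proof uses them.

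**Table II.** Values for $\phi_0=0$ and $\rho=1$.

| $w$ | $T_0$ | $E_1$ | $E_2$ | $T^*$ | Type |
|---|---|---|---|---|---|
| $0$ | 6.283 | 1.571 | 3.142 | 7.854 | $RL$ |
| $1/9$ | 5.655 | 1.480 | 1.999 | 7.135 | $RL$ |
| $1/4$ | 5.027 | 1.276 | 0.915 | 5.942 | $LRL$ |
| $1/3$ | 4.712 | 1.161 | 0.500 | 5.213 | $LRL$ |
| $1/2$ | 4.189 | – | – | 4.189 | $L$ |

With a very slow laser, the vehicle begins by turning against the direction of its revolution. With a faster one, it makes this counter-turn after half a revolution of the beam. Numerically, the change occurs near $w=0.18$. From $w=1/2$ on, no counter-turn is needed.

## VII. Conclusion and Future Works

For a laser of unlimited range, we determined the worst-case time to capture a finite set of static targets when $\phi_0\le\phi_+$, and for all $\phi_0$ when the laser is fixed. The time never exceeds $5\pi\rho/2$, this constant is sharp, and the single-target candidates of [1] do not suffice for many targets.

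When $w>0$ and $\phi_0>\phi_+$, we have only the bounds in Table I, and the exact value is open. Two further questions are how many targets are needed to come within a given distance of $T^*$, and what happens when the range is comparable to $\rho$.

## Appendix

### A. Proof of Lemma 3

Choose $p$ so that $e(\pi)=e'(\pi)=0$. Since $p(s+\pi)=-p(s)$, we get $e(2\pi)=0$ and $e(0)=h(0)-h(2\pi)$. Let $q=e''+e=(1-k^2)h-\frac12(h(\pi)+h(2\pi))$. For $0\le x\le\pi$,

$$e(\pi\pm x)=\int_0^x\sin(x-t)\,q(\pi\pm t)\,dt .$$

The function $q$ is nonincreasing on $[\pi,2\pi]$, and $e(2\pi)=0$. So there is $s_0\in(\pi,2\pi)$ with $q\ge0$ on $[\pi,s_0]$ and $q\le0$ on $[s_0,2\pi]$.

The integral formula gives $e\ge0$ on $[\pi,s_0]$. On $[s_0,2\pi]$, we have $e''+e\le0$ with nonnegative boundary values. This interval is shorter than $\pi$, so the Green's function of $-d^2/ds^2-1$ is nonnegative, and $e\ge0$ there too.

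Finally, $|\xi+k\pi-kt|\le\xi+k\pi+kt\le\pi$ for $t\in[0,\pi]$. Hence $q(\pi-t)\ge q(\pi+t)$, and $e(\pi-x)\ge e(\pi+x)\ge0$. ∎

### B. Proof of Theorem 2

We replace the beam by a line whose direction never decreases. If the plane is swept, three positions of this line leave no point strictly to the left of all three. We then show that this cannot happen early.

Consider a sweep of duration $T=T_0+E$ with $0\le E\le\min\{E_1,E_2\}$, and put $y=\Omega E/2$. By (8),

$$\phi_0+E\le\pi/2,\qquad \alpha+y\le\pi/2. \tag{9}$$

We will prove that $\min\{G(\phi_0,E),G(\alpha,y)\}\le0$. By Lemma 4, this forces $E=\min\{E_1,E_2\}$.

We use the inequalities $w\le2k\le\Omega/2\le1$ freely. For $x\ge0$, let $\sigma(x)=\sin(\min\{x,\pi/2\})$. This function is nondecreasing and concave.

**Step 1: A monotone line.** After a reflection, there are times $t_a<t_b$ with $\psi(t_b)-\psi(t_a)=2\pi$, and the initial offset is $\pm\phi_0$. Define

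$$\bar\phi(t)=\phi_0+wt,\qquad \chi=\theta+\bar\phi,\qquad v(t)=\tfrac12\int_0^t(1-u).$$

Then $\chi(t)=\chi(0)+\Omega t-2v(t)$, and $\chi-\psi$ is nonnegative and nondecreasing. Also,

$$\bar\phi\le\phi_0+2k\pi+wE=\alpha+k\pi+2ky<\pi .$$

Let $n=T-(t_b-t_a)$. The integral of $(1-u)+(w-\omega)$ over $[t_a,t_b]$ equals $\Omega(E-n)$. The negative part of $\dot\chi=u+w$ is at most $(1-w)(1-u)/2$. Therefore

$$\int_0^T(w-\omega)\le2wn+\Omega(E-n)\le\Omega E,$$

$$\int_0^T(\dot\chi)^-\le(1-w)\big[n+\tfrac\Omega2(E-n)\big]\le(1-w)E .$$

Let $t_1$ maximize $\chi$ on $[0,T]$. We have $\chi(t_a)\le\chi(t_1)-2\pi$, and $\chi$ never drops by $2\pi$. So $t_a<t_1$, and some $t_0\in[t_a,t_1)$ satisfies $\chi(t_0)=\chi(t_1)-2\pi$. This gives

$$E=t_0+(T-t_1)+\tfrac2\Omega\big(v(t_1)-v(t_0)\big). \tag{10}$$

Let $t'$ maximize $\chi$ on $[0,t_0]$, and set

$$\hat\chi(t)=\max\{\chi(s):0\le s\le\max\{t,t'\}\}.$$

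This function is nondecreasing, and its range has length at most $2\pi$. We claim that

$$0\le\hat\chi-\psi\le\pi,\qquad 0\le\hat\chi-\theta\le\pi. \tag{11}$$

The lower bounds follow from $\hat\chi\ge\chi$. For $t\ge t'$, we have $\hat\chi-\chi\le(1-w)E$ and $\chi-\psi\le2\phi_0+\Omega E$. Hence

$$\hat\chi-\psi\le2(\phi_0+E),\qquad \hat\chi-\theta\le\phi_0+2k\pi+E\le2(\alpha+y).$$

For $t\le t'$, we have $\hat\chi-\theta\le\bar\phi(t')+t'-t$ and $\theta-\psi\le\phi_0+wt$. So both differences in (11) are at most $2\phi_0+\Omega t'$, where $t'\le E$. The claim now follows from (9).

Let $\hat f=\operatorname{Im}((X-z)e^{-i\hat\chi})$. By (11), $\hat f\le0$ whenever $X$ is on the beam. On any interval where $\hat\chi$ is constant, $\hat f$ has derivative $\sin(\hat\chi-\theta)\ge0$. Consider the compact set

$$K=\{0\}\cup\{t\in[t_0,t_1]:\chi(t)=\hat\chi(t)\}.$$

For every $t$, there is $\tau\in K$ with $\tau\le t$ such that $\hat\chi$ is constant on $[\tau,t]$. Since the trajectory is a sweep, every $X$ therefore satisfies $\hat f(\tau)\le0$ for some $\tau\in K$.

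**Step 2: Three lines.** Write $\hat f_0$ for $\hat f$ with $X=0$. Let $\mathcal C\subset\mathbb C\times\mathbb R$ be the convex hull of the points $(e^{i\hat\chi(\tau)},\hat f_0(\tau))$, $\tau\in K$.

Suppose that $\mathcal C$ misses the half-line $\{0\}\times(-\infty,0]$. By separation, some linear functional with nonnegative last coefficient is positive on $\mathcal C$. As $\mathcal C$ is compact, we can make that coefficient positive and scale it to $1$. The functional then has the form $(\zeta,b)\mapsto\operatorname{Im}(X\bar\zeta)+b$. This $X$ satisfies $\hat f>0$ on $K$, contrary to Step 1.

So $\mathcal C$ meets the half-line. The lowest common point lies on the boundary of $\mathcal C$. By Carathéodory's theorem in a supporting plane, it is a convex combination of at most three of the generating points. If there are only two, list the later one twice. We obtain times $\tau_1<\tau_2\le\tau_3$ in $K$ and weights $\mu_j>0$ with

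$$\sum\mu_j=2,\qquad \sum\mu_je^{i\hat\chi(\tau_j)}=0,\qquad F:=\sum\mu_j\hat f(\tau_j)\le0. \tag{12}$$

The number $F$ does not depend on $X$. The triangle inequality gives $\mu_j\le1$.

Let $s_j=\hat\chi(\tau_j)-\hat\chi(\tau_1)$. The three directions do not lie in an open half-plane, so each of the gaps $s_2$, $s_3-s_2$ and $2\pi-s_3$ is at most $\pi$. Thus $s^*:=s_3-\pi$ lies in $[0,s_2]$, and

$$\mu_1+\mu_2e^{is_2}=\mu_3e^{is^*}.$$

There are two cases.

- **Case I ($\tau_1\ge t_0$).** Put $\Lambda=0$.
- **Case II ($\tau_1=0<t_0$).** The bounds in Step 1 give $\hat f(0)\ge\hat f(t')-\Lambda$, where $\Lambda=\int_0^{t'}\sigma(\bar\phi(t')+x)\,dx$. We replace $\tau_1$ by $t'$, which leaves the $s_j$ unchanged.

In both cases we now have $\hat\chi(\tau_j)=\chi(\tau_j)$ for all $j$, and $F\ge\sum\mu_j\hat f(\tau_j)-\mu_1\Lambda$. Define

$$v_1=v(\tau_2)-v(\tau_1),\qquad v_3=v(\tau_3)-v(\tau_2),\qquad V=v_1+v_3,$$

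$$\phi_1=\bar\phi(\tau_1),\qquad \phi^*=\phi_1+ks^*+2kv_1,\qquad h(s)=\cos(\phi_1+ks+2kV).$$

Then $\bar\phi(\tau_2)=\phi_1+ks_2+2kv_1$ and $\bar\phi(\tau_3)=\phi_1+ks_3+2kV$.

In Case I, let $\phi^\circ=\phi_1+ks^*$. Equation (10) and the bound on $\bar\phi(\tau_3)$ give

$$V\le y,\qquad \phi^\circ\le\alpha+2k(y-V),\qquad \phi^\circ+V\le\alpha+y. \tag{13}$$

In Case II, let $a=t'+v_1$ and $\beta=\phi_1+k\pi+2kv_1$. Equation (10) and $v(t_0)-v(t')\le t_0-t'$ give

$$a+\tfrac2\Omega v_3\le E,\qquad \phi_1+v_1\le\phi_0+a,\qquad \phi^*\le\beta\le\alpha+2ka,\qquad \beta+v_3\le\alpha+y. \tag{14}$$

So in both cases, (9) shows that $(\phi_1,v_1)$ and $(\phi^*,v_3)$ lie in $\Delta$.

**Step 3: The main inequality.** We show that

$$F\ge\sum\mu_jh(s_j)-\mu_1Q(\phi_1,v_1)-\mu_3Q(\phi^*,v_3)-\mu_1\Lambda. \tag{15}$$

Take $X=c(\tau_2)$. Since $dc=2e^{i\theta}dv$, the computation in (2) gives

$$\sum\mu_j\hat f(\tau_j)=\sum\mu_j\cos\bar\phi(\tau_j)-\mu_1\!\int_{\tau_1}^{\tau_2}\!2\sin\big(\chi(\tau_1)-\theta\big)dv-\mu_3\!\int_{\tau_2}^{\tau_3}\!2\sin\big(\chi(\tau_3)-\pi-\theta\big)dv .$$

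We have $\theta\le\chi\le\hat\chi$ and $-\dot\theta\le\dot v$. Hence, on the respective intervals,

$$\begin{aligned}
-\pi&\le\chi(\tau_1)-\theta(t)\le\phi_1+v(t)-v(\tau_1),\\
-\pi&\le\chi(\tau_3)-\pi-\theta(t)\le\phi^*-(1-k)(s_2-s^*)+v(t)-v(\tau_2).
\end{aligned} \tag{16}$$

The two integrals are therefore at most $\int_0^{v_1}2\sin(\phi_1+x)\,dx$ and $\int_0^{v_3}2\sin(\phi^*+x)\,dx$.

Next, for $x\in[0,v_3]$, let $Y_x(s)=\sin(\phi_1+ks+2kv_1+2kx)$. Then

$$\sum\mu_j\cos\bar\phi(\tau_j)=\sum\mu_jh(s_j)+\mu_1\!\int_0^{v_1}\!2k\sin(\phi_1+2kx)\,dx+\int_0^{v_3}\!2k\big[\mu_1Y_x(0)+\mu_2Y_x(s_2)\big]dx .$$

On $[0,s_2]$, which has length at most $\pi$, we have $Y_x''+Y_x=(1-k^2)Y_x\ge0$. So $Y_x$ lies above the sinusoid tangent to it at $s^*$. Together with $\mu_1+\mu_2e^{is_2}=\mu_3e^{is^*}$, this gives

$$\mu_1Y_x(0)+\mu_2Y_x(s_2)\ge\mu_3Y_x(s^*)=\mu_3\sin(\phi^*+2kx).$$

Inequality (15) now follows from (6).

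**Step 4: Case I.** Apply (5) to the function $s\mapsto h(s+s_3-2\pi)$. The hypotheses of Lemma 3 hold because $\phi^\circ+2kV\ge0$ and $\bar\phi(\tau_3)\le\pi$. Using $\mu_j\le1$, Lemma 4 and (13), we obtain

$$\begin{aligned}
F&\ge B(\phi^\circ+2kV)-Q(\phi^\circ,v_1)-Q(\phi^\circ+2kv_1,v_3)\\
&\ge G(\phi^\circ,V)\ \ge\ G\big(\alpha+2k(y-V),V\big)\ \ge\ G(\alpha,y).
\end{aligned} \tag{17}$$

**Step 5: Case II.** Apply (5) to $h$, with $s_1=0$. The hypotheses of Lemma 3 hold because $0\le\beta+2kv_3\le\pi/2$. Since $\mu_3Q(\phi^*,v_3)\le Q(\beta,v_3)$, inequality (15) gives

$$F\ge(1-\mu_1)\Phi_0+\mu_1\Phi_1, \tag{18}$$

where

$$\Phi_0=G(\beta,v_3),\qquad \Phi_1=h(0)+h(\pi)-Q(\phi_1,v_1)-Q(\beta,v_3)-\Lambda .$$

*Bound on $\Phi_0$.* By (14), $\Phi_0\ge G(\phi,v)$ at $(\phi,v)=(\alpha+2ka,\ \Omega(E-a)/2)$. As $a$ ranges over $[0,E]$, this point stays in $\Delta$. With $\phi_e=\phi+k\pi+2kv$, the derivative of $G(\phi,v)$ with respect to $a$ is

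$$\frac{(1-w)^2}{\Omega}\sin(\phi+v)+2k\sin\phi-k(1-w)\sin\phi_e .$$

Since $\phi\ge k\pi$,

$$\sin\phi_e\le\sin\phi+\sin k\pi+\sin2kv\le2\sin\phi+\sin(\phi+v).$$

Also $(1-w)^2/\Omega\ge k(1-w)$, because $w<1/2$. So the derivative is nonnegative, and $\Phi_0\ge G(\alpha,y)$.

*Bound on $\Phi_1$.* As $\beta+2kv_3\le\pi/2$,

$$\int_0^{v_3}2k\sin(\beta+2kx)\,dx\ \ge\ \int_0^{v_3}2k\sin(\beta-k\pi+2kx)\,dx=\cos(\phi_1+2kv_1)-h(0).$$

By (6), it follows that

$$\Phi_1\ge2\cos(\phi_1+v_1)-\cos\phi_1+\cos(\beta+2kv_3)-\int_0^{v_3}2\sin(\beta+x)\,dx-\Lambda. \tag{19}$$

We compare this with

$$\Psi(a,b)=2\cos(\phi_0+a)-\cos\phi_0+\cos(\alpha+2kb)-\int_a^b2\sigma(\alpha+x)\,dx$$

at $b=a+v_3$. Recall that $\phi_1=\phi_0+wt'$. Then

$$\begin{aligned}
2\cos(\phi_1+v_1)-2\cos(\phi_0+a)&\ge\int_{wt'}^{t'}2\sin(\phi_0+x)\,dx,\\
\cos\phi_0-\cos\phi_1&=\int_0^{wt'}\sin(\phi_0+x)\,dx,\\
\cos(\beta+2kv_3)-\cos(\alpha+2kb)&\ge k(1-w)\,t'\sin k\pi .
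\end{aligned}$$

The last line holds because the two angles lie in $[k\pi,\pi/2]$ and differ by $k(1-w)t'$. Moreover, $\sin(\beta+x)\le\sigma(\alpha+a+x)$ and $\Lambda=\int_{wt'}^{\Omega t'}\sigma(\phi_0+x)\,dx$. Hence (19) gives $\Phi_1\ge\Psi(a,a+v_3)+D$, where

$$D=k(1-w)\,t'\sin k\pi+\int_0^{t'}\sin(\phi_0+x)\,dx-\int_{t'}^{\Omega t'}\sigma(\phi_0+x)\,dx .$$

We claim that $D\ge0$. By concavity, the first integral is at least $\frac{t'}2\sigma(\phi_0+t')$, and the second is at most $wt'\sigma(\phi_0+t'+wt'/2)$.

- If $w\le2/5$, the latter bound is at most $w(1+w/2)\,t'\sigma(\phi_0+t')$. Since $w(1+w/2)<1/2$, we get $D\ge0$.
- If $2/5<w<1/2$, the second integral exceeds the first by at most $t'^2/8$, because $\sigma$ is 1-Lipschitz. Here $k>2/7$, so $t'\le E\le(1-2k)\pi/\Omega<1$ by (9). Also $k(1-w)\ge1/6$ and $\sin k\pi>3/4$. The first term of $D$ is thus at least $t'/8$, and again $D\ge0$.

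The function $\Psi$ is nonincreasing in $b$ on $[a,E]$. By (14), $\Phi_1\ge\Psi(a,b(a))$, where $b(a)=a+\Omega(E-a)/2\le E$. For $a\in[0,E]$,

$$\frac d{da}\Psi(a,b(a))=2\big[\sigma(\alpha+a)-\sigma(\phi_0+a)\big]-(1-w)\big[\sigma(\alpha+b(a))+k\sin(\alpha+2kb(a))\big].$$

The first bracket is nonincreasing because $\sigma$ is concave. The second is nondecreasing because $b(a)$ increases and $\alpha+2kE\le\alpha+y\le\pi/2$. Hence $\Psi(a,b(a))$ is concave in $a$, and it is at least the smaller of its endpoint values. These are

$$\begin{aligned}
\Psi(E,E)&=G(\phi_0,E),\\
\Psi(0,y)&=G(\alpha,y)+[\cos\phi_0-\cos\alpha]+[\cos(\alpha+2ky)-\cos(\alpha+k\pi+2ky)].
\end{aligned} \tag{20}$$

Both brackets are nonnegative, and they are positive if $k>0$.

Combining (17), (18) and (20), we have $F\ge\min\{G(\phi_0,E),G(\alpha,y)\}$ in both cases. Since $F\le0$ by (12), the proof is complete. ∎

### C. Proof of uniqueness in Theorem 4

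Apply Appendix B to a fastest sweep. Here $E=E_2<E_1$, so $y=A(\alpha)>0$ and $G(\alpha,y)=0<G(\phi_0,E)$. Also $k>0$, since $E_2=2E_1$ when $k=0$.

In Case II, both values in (20) are positive. Then $\Phi_1>0$ and $\Phi_0\ge0$, so (18) gives $F>0$, contrary to (12). We are therefore in Case I, and every inequality leading to (17) is an equality. By the strict inequalities in Lemma 4,

$$V=y,\qquad \phi^\circ=\alpha,\qquad v_1v_3=0 .$$

By (10), $t_0=0$, $t_1=T$ and $v(T)=y$. So all of the increase of $v$ occurs on one interval $[\tau_j,\tau_{j+1}]$, with $j\in\{1,2\}$.

If $j=1$, equality forces $Q(\phi_1,y)=Q(\alpha,y)$, so $\bar\phi(\tau_1)=\alpha$. If $j=2$, equality in the integral bound obtained from (16) forces $s_2=s^*$, so $\bar\phi(\tau_2)=\phi^*=\alpha$. In either case, $\tau_j=k\pi/w=T_0/2$.

Equality also requires $\theta(\tau_j)-\theta(t)=v(t)-v(\tau_j)$ for $dv$-almost every $t$ in this interval. This says that $\int_{\tau_j}^t(1+u)=0$ for these $t$. Hence $u=-1$ almost everywhere on $[T_0/2,\ T_0/2+y]$. This arc accounts for all of $v(T)=y$, so $u=1$ almost everywhere else. The pose trajectory is thus the $LRL$ path of Theorem 3. ∎

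## References

[1] S. Bajaj, B. Jha, S. D. Bopardikar, A. Von Moll, and D. W. Casbeer, "Shortest trajectory of a Dubins vehicle with a controllable laser," arXiv:2403.12346, 2024.

[2] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *American Journal of Mathematics*, vol. 79, no. 3, pp. 497–516, 1957.

[3] K. Savla, E. Frazzoli, and F. Bullo, "Traveling salesperson problems for the Dubins vehicle," *IEEE Transactions on Automatic Control*, vol. 53, no. 6, 2008.

[4] J. R. Peters, A. Surana, G. S. Taylor, T. S. Turpin, and F. Bullo, "UAV surveillance under visibility and dwell-time constraints: A sampling-based approach," arXiv:1908.05347, 2019.

[5] B. Jha, S. D. Bopardikar, A. Von Moll, and D. Casbeer, "Linear quadratic guidance law for joint motion planning of a pursuer-turret assembly," arXiv:2403.14997, 2024.

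[6] K. Sugihara, I. Suzuki, and M. Yamashita, "The searchlight scheduling problem," *SIAM Journal on Computing*, vol. 19, no. 6, 1990.

[7] S. P. Fekete, L. Kleist, and D. Krupke, "Minimum scan cover with angular transition costs," arXiv:2003.08816, 2020.

[8] S. R. Finch and J. E. Wetzel, "Lost in a forest," *American Mathematical Monthly*, vol. 111, pp. 645–654, 2004.

[9] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
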